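# Lone Accomplices and Volunteers in the Random School Choice Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition improves on the Student Optimal Stable Mechanism (SOSM) when some students, the accomplices, falsify their lists so that someone gains and nobody loses. We ask how hard accomplices are to find when each school has one seat and all preferences and priorities are complete, independent and uniformly random. With $n$ students and $n$ schools, the number of students who can act as the only accomplice, divided by $\sqrt n$, converges in law to $\sqrt2\,\mathcal A$, where $\mathcal A$ is the area of a Brownian excursion. With high probability the last student to propose is one of them. If $c\sqrt n$ random students volunteer as accomplices, the probability that they can achieve no improvement tends to $e^{-c^2/12}\,\mathbb E e^{-\sqrt2c\mathcal A}$. Both limit laws persist when the two sides differ in size by $d=o(\sqrt n/\log n)$. When $\sqrt n/\log n\ll d\le n^{1-\delta}$, there are about $n/(d\log(n/d))$ lone accomplices, and the number of volunteers needed is asymptotically uniform between $0$ and $d\log(n/d)$.

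## 1. Introduction

Many school districts assign seats by SOSM, the student-proposing deferred acceptance algorithm [GS]. Its outcome is the best stable matching for students, but it is often inefficient. Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu [A+], adapting a construction of Huang [Hu], repair this with coalitions. Some students, the *accomplices*, alter their lists, and as a result a *cabal* of students obtains better schools while nobody is hurt.

The worked examples in [A+] share a feature. Every improving coalition exhibited there has exactly one accomplice, and she is always the last student to propose in SOSM. Is this an accident of small examples? How many other students could play her part? A lone accomplice gains nothing, because SOSM is strategyproof [DF], so a district cannot count on any particular student's cooperation. How many students must volunteer before some coalition becomes possible?

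We answer these questions for uniformly random problems with one seat per school. In §2 we show that, with $n$ students and $n$ schools, the last proposer is a lone accomplice with high probability, and that there are of order $\sqrt n$ others. We find the limit law of their number, which does not concentrate. In §3 we show that the number of random volunteers needed is also of order $\sqrt n$, and we find its limit law. For instance, $\sqrt n$ volunteers suffice with limiting probability about $0.61$.

Both sections also treat a surplus or a shortage of $d$ seats. The two limit laws are unchanged for $d\ll\sqrt n/\log n$ and take a different form for $\sqrt n/\log n\ll d\le n^{1-\delta}$. In neither range does it matter which side is larger. One technical proof is deferred to the Appendix.

### 1.1. Notation and terminology

Let $I$ be the set of students and $S$ the set of schools. Each school has one seat. True preferences and priorities are strict and complete, and being unassigned is worst. A submitted list may omit schools. We write $M$ for the SOSM outcome under truthful reports and $M[i]$ for the school of student $i$.

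A matching **violates the priority** of $i$ if $i$ prefers to her own assignment a school held by a student of lower priority there. If a matching Pareto dominates another, its **cabal** is the set of students who gain. A student is **unenvied** if nobody prefers her school under $M$ to his own. An unenvied student belongs to no cabal, so she is *hopeless* in the sense of [A+].

In the **random problem** all preferences and priorities are independent and uniform, and
$$\{|I|,|S|\}=\{n,n+d\},\qquad 0\le d\le n^{1-\delta},$$
for a fixed $\delta\in(0,1/2)$. Either side may be the larger. We call the problem **nearly balanced** if $d\log n/\sqrt n\to0$, and **unbalanced** if $d\log n/\sqrt n\to\infty$.

Limits are taken as $n\to\infty$. We write "whp" for "with probability tending to 1", $\Rightarrow$ for convergence in law, and $O_P,o_P$ for orders in probability. Let $\mathbf e$ be the standard Brownian excursion and $\mathcal A=\int_0^1\mathbf e$. Then $\mathbb E\mathcal A=\sqrt{\pi/8}$ (see [Ja]).

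### 1.2. Background

Kesten's Efficiency Adjusted Deferred Acceptance Mechanism (EADAM) [Ke] takes a set $W$ of consenting students. Its outcome weakly dominates $M$, violates no priority outside $W$, and is dominated by no matching that violates no priority outside $W$ [Ke, TY]. These are the only facts about it that we use.

For the random problem with $d=0$, Ortega, Ziegler, Arribillaga and Zhao prove that whp $M$ is inefficient and almost every student can be improved [OZ1]. They also show that the expected number of unenvied students is the $n$th harmonic number [OZ2]. Whenever $M$ is inefficient, it can be improved by overriding the priorities of hopeless students alone [TY, OA]. These are the closest results we know. They show that accomplices exist, but do not determine how many single students, or how large a random set, can do the job.

Similar questions have been studied for manipulations that benefit the side receiving proposals. Kupfer [Ku] treats one strategic agent on that side, and Hosseini, Umar and Vaish [HUV] treat a proposer who acts on behalf of such an agent. Ndiaye, Norin and Vetta [NNV] show that $O(\log n)$ well chosen receivers suffice on average to force their side's optimal stable matching, whereas a random set must contain nearly all of them to do so whp. Ashlagi, Kanoria and Leshno [AKL] show that a single extra agent changes average ranks drastically. The quantities studied here are far less sensitive.

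Our main tools are the integral formula of Knuth [Kn] as developed by Pittel [P1, P2, P3], the random trees of Aldous [Al] and of Camarri and Pitman [CP], and the ballot theorem of Takács [Ta]. Che and Tercieux [CT] use random forests to analyze Top Trading Cycles.

### 1.3. Two new statistics

**Definition 1.1.** A set $W\subseteq I$ is **sufficient** if its members can submit lists such that, with everyone else truthful, the SOSM outcome Pareto dominates $M$ under the true preferences. A student $i$ is a **lone accomplice** if $\{i\}$ is sufficient.

Let $L$ be the number of lone accomplices. Next let students volunteer one at a time, in a uniformly random order independent of the problem. Let $T$ be the number of volunteers when they first form a sufficient set, with $T=\infty$ if they never do.

## 2. Lone accomplices in the school choice problem

In §2.1 we express sufficiency through a directed graph built on a forest. In §2.2 we describe this forest in the random problem. We count lone accomplices in §2.3 and return to the last proposer in §2.4.

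### 2.1. Waiting lists and coalitions

Let $\mu$ be a stable matching. The **waiting list** of a school consists of the students who prefer it to their assignment, in decreasing order of priority. Define a directed graph $H_W(\mu)$ on $I$ by drawing $i\to j$ when $j$ is on the waiting list of $\mu[i]$ and everyone ahead of $j$ on that list is in $W$. Write $H_W=H_W(M)$.

A cycle of $H_W$ is a trading clique of [A+], read backwards. The next lemma is a form of the improvement cycle arguments of [EE] and [DGY].

**Lemma 2.1.** *The graph $H_W(\mu)$ has a cycle if and only if some matching dominates $\mu$ and violates no priority outside $W$. The cabal of any such matching contains a cycle.*

*Proof.* Given a cycle, assign $\mu[i]$ to $j$ for each of its arrows $i\to j$. The result dominates $\mu$. A student $h\notin W$ who still prefers a school $s$ to her assignment was on the waiting list of $s$. She has lower priority than its old holder. If the holder has changed, she was also behind the new holder on the list.

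Conversely, let $\mu'$ be such a matching, with cabal $K$. Each member of $K$ receives a school that was occupied under $\mu$, necessarily by another member of $K$. So the members of $K$ permute their schools. For $i\in K$, let $j$ be the first member of $K$ on the waiting list of $\mu[i]$. Anyone ahead of $j$ has not moved and outranks the new holder of $\mu[i]$, and so lies in $W$. Thus every member of $K$ has an arrow into $K$. ∎

**Proposition 2.2.** *A stable matching $\mu$ equals $M$ if and only if $H_\emptyset(\mu)$ is acyclic. For $W\subseteq I$ the following are equivalent:*

1. *$W$ is sufficient.*
2. *$H_W$ has a cycle.*
3. *EADAM with consenting set $W$ does not return $M$.*

*Proof.* The first assertion follows from Lemma 2.1 and the student optimality of $M$. The equivalence of (2) and (3) follows from the lemma and §1.2.

An SOSM outcome violates no priority of a truthful student, so (1) implies (2). Given a cycle, let $M'$ be the matching obtained by trading along it. Let each $i\in W$ rank $M'[i]$ first, or submit the empty list if she is unassigned. Then $M'$ is stable for the submitted lists. Hence SOSM gives each member of $W$ her assignment under $M'$, and everyone else an assignment at least as good as under $M'$. ∎

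Thus $H_\emptyset$ is a forest with arrows directed toward the roots. Its roots are the unassigned students and the holders of schools with empty waiting lists.

Consider the example $SCP_2$ of [A+], whose waiting lists are as follows.

| School | Holder | Waiting list |
|---|---|---|
| $s_1$ | $i_3$ | $i_4$ |
| $s_2$ | $i_4$ | $i_5,i_1,i_2,i_3$ |
| $s_3$ | $i_5$ | empty |
| $s_4$ | $i_2$ | $i_5,i_4$ |
| $s_5$ | $i_1$ | $i_2,i_5,i_3$ |

The forest consists of the paths $i_3\to i_4\to i_5$ and $i_1\to i_2\to i_5$. Taking $W=\{i_5\}$ adds the arrows $i_4\to i_1$ and $i_2\to i_4$. This closes the cycle $i_1\to i_2\to i_4\to i_1$, which is the cabal found in [A+]. No other single student closes a cycle, so $L=1$.

### 2.2. The forest of a random problem

Let $q$ be a positive probability vector on $I$ and let $R\subseteq I$ be nonempty. Put
$$V=I\setminus R,\qquad\theta=q(R),\qquad\sigma^2=\sum_iq_i^2.$$
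Let each vertex of $V$ send an arrow to an independent sample from $q$, and count loops as cycles. The weighted Cayley formula states that
$$\mathbb P(\text{there is no cycle})=\theta.\tag{2.1}$$
This also follows from §3.2 with $p'=0$. Conditioning on the absence of cycles gives the **$q$-forest**. We write $\pi(v)$ for the parent of $v$ in it.

The **ideal list** of $v\in V$ begins with $\pi(v)$ and continues with independent samples from $q$. The lengths of these lists are independent and identically distributed, at least 1, and independent of everything else. Let $\eta$ be the probability of length 1.

**Proposition 2.3.** *Fix $m\ge2$, and let $R$ be the set of roots of $H_\emptyset$ in the random problem. There are a random vector $q$ and a random law for the lengths such that whp the following hold.*

*(a) $\max_iq_i\le\log^2n/n$, $\ \sigma^2\sim2/n$, and $\eta\to0$.*

*(b) Both $|R|$ and $n\theta$ are at most $(d+1)\log^6n$. If $d\ge n^{1/4}$, then $\theta\sim d\log(n/d)/n$.*

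*(c) Conditionally on these data, the waiting lists can be coupled with ideal lists so that $H_\emptyset$ equals the $q$-forest with probability $1-o(1)$. Given equal forests, for each $v\in V$ the waiting list of $M[v]$ and the ideal list of $v$, both cut after $m$ entries, differ with probability $O(\log^4n/n)$.*

The proof is in the Appendix. From now on we condition on data satisfying (a) and (b). Then $\theta\to0$. Moreover $\theta/\sigma\to0$ in the nearly balanced case, and $\theta/\sigma\to\infty$ in the unbalanced case.

Let $w_i$ be the total $q$-weight of $i$ and her descendants, and let $\operatorname{dep}(j)$ be the number of arrows from $j$ to $R$. Define
$$D=\sum_{v\in V}w_v=\sum_jq_j\operatorname{dep}(j).$$

We expose the $q$-forest one path at a time, in the manner of [CP]. Let $F$ consist of $R$ and the paths exposed so far, and let $j\notin F$. By (2.1), the path from $j$ to $F$ is $j\to j_1\to\dots\to j_r\to f$ with probability
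$$q_{j_1}\cdots q_{j_r}\cdot q\big(F\cup\{j,j_1,\dots,j_r\}\big)\cdot\frac{q_f}{q(F)}.\tag{2.2}$$
In words, we draw samples from $q$ until one lies in $F$ or on the path under construction. We discard that sample and attach the path to a point of $F$ chosen in proportion to $q$.

Independent samples are most likely to be distinct when $q$ is uniform, so
$$\mathbb P(\operatorname{dep}(j)>r)\le\min\left\{e^{-r(r-1)/(2|I|)},\ (1-\theta)^r\right\}.\tag{2.3}$$

**Lemma 2.4.** *(a) In the nearly balanced case, $D/\sqrt n\Rightarrow\sqrt2\,\mathcal A$, and*
$$\lim_{\varepsilon\to0}\limsup_n\ n^{-1/2}\,\mathbb E\sum_{v\in V:\,w_v<\varepsilon}w_v=0.$$
*(b) In the unbalanced case, $\theta D\to1$ in probability and $\theta\,\mathbb E\sum_iw_i^2\to0$.*

*Proof.* Expose the paths from independent $q$-samples $J_1,J_2,\dots$.

(a) The weight of a sample has mean $\sigma^2$ and is at most $\log^2n/n$. By Kolmogorov's inequality, the first $r$ samples have total weight $r\sigma^2+o_P(\sigma)$, uniformly for $r=O(1/\sigma)$. Also $\theta=o(\sigma)$.

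Multiply all lengths by $\sigma$. By (2.2), the cumulative lengths of successive paths converge to the points of a Poisson process of intensity $t\,dt$. Each path after the first is attached at an asymptotically uniform point of the earlier ones. This is Aldous's line-breaking construction. Its leaves have heights distributed as $2\mathbf e(U_1),2\mathbf e(U_2),\dots$, with independent uniform $U_l$ [Al]. Hence, for each $k$,
$$\frac\sigma k\sum_{l\le k}\operatorname{dep}(J_l)\ \Rightarrow\ \frac2k\sum_{l\le k}\mathbf e(U_l).$$
By (2.3), the mean square difference between the left side and $\sigma D$ is $O(1/k)$, uniformly in $n$. Letting $k\to\infty$ gives $\sigma D\Rightarrow2\mathcal A$, which is the first claim.

For the second, let $\varepsilon\le1/2$ and $k=\lfloor1/\varepsilon\rfloor$. The sum is at most $4\sum_{v\in V}w_v(1-w_v)^k$. The expectation of this is four times the expected number of new vertices on the path from $J_{k+1}$. By (2.3), $\sigma$ times that expected number converges to the mean of the $(k+1)$st gap of the Poisson process. This mean tends to $0$ as $k\to\infty$.

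(b) Now $O(1/\theta)$ samples have total weight $O_P(\sigma^2/\theta)=o_P(\theta)$. So $\theta\operatorname{dep}(J_1)$ and $\theta\operatorname{dep}(J_2)$ converge to independent standard exponentials, and whp the two paths do not meet outside $R$. By (2.3), both $\mathbb E(\theta D)$ and $\mathbb E(\theta D)^2$ tend to 1. Finally, $\mathbb E\sum_iw_i^2$ is the expected number of vertices common to the two paths, which is $o(1/\theta)$ by (2.3). ∎

### 2.3. Counting lone accomplices

**Theorem 2.5.** *In the nearly balanced random problem,*
$$L/\sqrt n\ \Rightarrow\ \sqrt2\,\mathcal A.$$
*In the unbalanced random problem,*
$$L=(1+o_P(1))\,\frac n{d\log(n/d)}.$$
*In both cases, for any sequence $r=r(n)$, only $O_P(r+\log^4n)$ lone accomplices can produce an improvement whose cabal has at most $r$ members.*

The first limit has mean $\sqrt\pi/2$. By the last assertion, a typical lone accomplice in a nearly balanced problem cannot help anyone without helping at least of order $\sqrt n$ students.

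*Proof.* The graph $H_{\{i\}}$ is the forest together with an arrow from each child of $i$ to the second entry of that child's list, if there is one. Build the same graph from ideal lists, and condition on the forest.

A vertex that is not a proper descendant of $i$ has no new arrow and cannot reach a proper descendant of $i$. Contract the subtree of each child that has a second entry to a single vertex, and contract everything else to a root. The graph has a cycle exactly when the contracted graph does. By (2.1), the probability of this is the total weight of the contracted subtrees. Averaging over the lengths,
$$\mathbb P(H_{\{i\}}\text{ has a cycle}\mid\text{forest})=(1-\eta)(w_i-q_i).\tag{2.4}$$

Different students have disjoint sets of children, so these events are conditionally independent. Their probabilities sum to $(1-\eta)D$. Since $D\to\infty$ in probability, their number is $(1+o_P(1))D$.

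By Proposition 2.3(c), passing to the real lists changes $O_P(\log^4n)$ of the events. By Lemma 2.4 this is $o_P(D)$, and both limits follow.

By Lemma 2.1, a cabal of at most $r$ members requires a cycle of length at most $r$. Repeat the contraction, keeping in the subtree of each child only the vertices at distance less than $r$ from that child. As $i$ varies, each vertex lies in at most $r$ of these truncated subtrees. So for ideal lists the expected number of students $i$ with such a cycle is at most $r$. ∎

### 2.4. The last proposer

We can now account for the examples of [A+].

**Theorem 2.6.** *In the random problem with $d=0$, whp the last round of SOSM consists of a single proposal, the student who makes it is a lone accomplice, and no other unenvied student is a lone accomplice.*

*Proof.* Here $R$ is the set of unenvied students. We first show that one root carries nearly the whole forest.

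Expose the path from $J_1$ and let $i^*$ be its root. By the proof of Lemma 2.4(a), whp this path has weight at least $\sigma/\log n$. By (2.2), any given $j\in V$ then has a different root with probability at most $\theta\log n/\sigma=O(n^{-1/2}\log^7n)$. So whp the tree of $i^*$ misses at most $n^{2/3}$ students, and $w_{i^*}\to1$.

For ideal lists, (2.4) now shows that whp $i^*$ is the only lone accomplice in $R$. By (2.2), the expected number of children of roots is at most $n\theta+1$. Whp none of their lists is affected by the coupling, so the same conclusion holds for the real lists.

It remains to identify $i^*$. Process the proposals of each round one at a time. Call the *last phase* the period in which exactly one school $s^*$ has received no proposal. Throughout it exactly one student is not held. It ends when some student $h$ proposes to $s^*$, and then $M[h]=s^*$.

Let $i$ propose during the last phase. Just before she does so, the tentative matching is stable for the problem without $i$, and it leaves $s^*$ empty. Now take the path $i=i_0\to i_1\to\dots\to i_r\in R$ in the forest. Starting from $M$, delete $i$ and give $M[i_l]$ to $i_{l+1}$ for each $l<r$. Each of these schools goes to the head of its waiting list, and nobody prefers $M[i_r]$ to his assignment. So this matching is also stable for the problem without $i$, and it leaves $M[i_r]$ empty. All stable matchings leave the same schools empty [MW]. Hence $i_r=h$, and $i$ belongs to the tree of $h$.

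Whp every student makes $O(\log^2n)$ proposals [P2]. Reveal preferences only as they are used. A student who has made fewer than $n/2$ proposals sends the next one to $s^*$ with probability at most $2/n$. So whp the last phase has at least $n^{0.9}$ proposals, made by more than $n^{2/3}$ different students. Therefore $h=i^*$. The final round begins within the last phase, so it has a single proposal. ∎

## 3. Volunteers for school choice

We now turn to students who are not selected for their position in the forest. After stating the result, we simplify the graph $H_W$ in §3.1 and compute the probability that it is acyclic in §3.2.

**Theorem 3.1.** *In the nearly balanced random problem, for every $c>0$,*
$$\mathbb P(T>c\sqrt n)\ \to\ e^{-c^2/12}\,\mathbb E\,e^{-\sqrt2c\mathcal A}.$$
*In the unbalanced random problem, $T/(d\log(n/d))$ converges in law to the uniform distribution on $[0,1]$.*

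By Proposition 2.2, $T$ is also the number of random consents at which EADAM first departs from SOSM. The known Laplace transform of $\mathcal A$ [Ja] turns the first limit into
$$2\sqrt\pi\,c\,e^{-c^2/12}\sum_{j\ge1}e^{-a_jc^{2/3}},$$
where $-a_1,-a_2,\dots$ are the zeros of the Airy function.

By Theorem 2.5, the factor $\mathbb Ee^{-\sqrt2c\mathcal A}$ is the limiting probability that no lone accomplice volunteers. Given that none does, the volunteers still succeed jointly with limiting probability $1-e^{-c^2/12}$.

For the proof, let $W$ contain each student independently with probability $p$. In the nearly balanced case take $p=c/\sqrt n$. In the unbalanced case take $p=c\,d\log(n/d)/n$ with $0<c<1$, so that $p\sim c\theta$.

Sufficiency is monotone in $W$, we have $|W|=(1+o_P(1))pn$, and the claimed limits are continuous in $c$. It is therefore enough to show that $\mathbb P(H_W\text{ is acyclic})$ tends to $e^{-c^2/12}\mathbb Ee^{-\sqrt2c\mathcal A}$ in the first case and to $1-c$ in the second.

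### 3.1. Independent extra arrows

A volunteer gives extra arrows to all of her children at once. The next lemma lets us remove this dependence.

**Lemma 3.2.** *Fix the forest. Give the vertices $v\in V$ independent random sets of extra arrows, some of which are called special. Suppose that, for every $B\subseteq I$, vertex $v$ has an extra arrow into $B$ with probability at most $\alpha_vq(B)$, and a special one with probability at most $\beta_vq(B)$. For $\varepsilon>0$ put*
$$\kappa=\sum_{w_v<\varepsilon}\alpha_vw_v,\qquad N=\sum_{w_v\ge\varepsilon}\alpha_v.$$
*If $\kappa<1$, the probability that some cycle uses a special arrow is at most*
$$\frac{1+N}{1-\kappa}\sum_v\beta_vw_v.$$

*Proof.* Suppose a cycle uses a special arrow out of $v_0$. Follow the cycle backwards from $v_0$, and let $v_1,v_2,\dots$ be the tails of the extra arrows met. The arrow from $v_l$ lands in the subtree of $v_{l-1}$. Stop at the first $v_{r+1}$ that equals $v_0$ or has $w_{v_{r+1}}\ge\varepsilon$.

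The vertices involved are distinct, except that $v_{r+1}$ may equal $v_0$. A given sequence with $v_{r+1}=v_0$ therefore occurs with probability at most
$$\beta_{v_0}w_{v_0}\prod_{l=1}^r\alpha_{v_l}w_{v_l}.$$
If $v_{r+1}\ne v_0$, the same bound holds with a further factor $\alpha_{v_{r+1}}$. Summing over the sequences and over $r\ge0$ gives the result. ∎

Put $p'=(1-\eta)p$. Let $H^*$ be the $q$-forest in which each $v\in V$ independently receives, with probability $p'$, one extra arrow to an independent sample from $q$.

**Lemma 3.3.** $\mathbb P(H_W\text{ is acyclic})=\mathbb P(H^*\text{ is acyclic})+o(1)$.

*Proof.* For large $n$ we have $p\le n^{-\delta/2}$. Take $m=\lceil4/\delta\rceil$. Whp no waiting list begins with $m$ volunteers. A discrepancy between the real and ideal lists of $v$ matters only if $\pi(v)\in W$, and the expected number of such discrepancies is $O(p\log^4n)=o(1)$. So we may build $H_W$ from ideal lists.

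Among the children of each vertex, call one with the largest $w_v$ *heavy* and the others *light*. A light vertex satisfies $w_{\pi(v)}\ge2w_v$, so the path from $j$ contains at most $\log_2(1/q_j)$ light vertices. Hence
$$\sum_{v\text{ light}}w_v\le\sum_jq_j\log_2(1/q_j)\le\log_2|I|.\tag{3.1}$$

In both graphs, declare special all extra arrows out of light vertices. In $H_W$, also declare special all arrows to third or later entries. Heavy vertices have distinct parents, so the two graphs have the same law once special arrows are deleted. It remains to show that in each graph whp no cycle uses a special arrow.

For $H_W$, condition on $W$ and note that $q(W)=o_P(1)$. Lemma 3.2 applies with
$$\alpha_v=\frac{\mathbf 1\{\pi(v)\in W\}}{1-q(W)},\qquad\beta_v=\begin{cases}\alpha_v&v\text{ light},\\ q(W)\,\alpha_v&v\text{ heavy}.\end{cases}$$
For $H^*$ it applies with $\alpha_v=p'$ and $\beta_v=p'\,\mathbf 1\{v\text{ light}\}$. In both graphs $\sum\beta_vw_v=o_P(1)$, by (3.1) and because $pD=O_P(1)$.

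In the nearly balanced case, Lemma 2.4(a) lets us fix $\varepsilon$ so that $\kappa\le1/2$ with probability as close to 1 as we wish. For this $\varepsilon$ we have $N\le\varepsilon^{-1}\sum\alpha_vw_v=O_P(1)$.

In the unbalanced case take $\varepsilon=2$, so that $N=0$. Given the forest, $\sum_{i\in W}(w_i-q_i)$ has mean $pD$ and variance at most $p\sum w_i^2$. By Lemma 2.4(b), $\kappa\to c<1$ in probability for both graphs. ∎

### 3.2. Cycles and ballots

Let $G$ be the graph in which each $v\in V$ independently sends two arrows with probability $p'$ and one arrow otherwise, all to independent samples from $q$. Then $H^*$ is $G$ conditioned on its first arrows being acyclic. By (2.1),
$$\mathbb P(H^*\text{ is acyclic})=\mathbb P(G\text{ is acyclic})/\theta.\tag{3.2}$$
The next lemma extends to $G$ the breadth-first construction of random trees in [AMP].

**Lemma 3.4.** *Let $(\tau_v)_{v\in V}$ be independent on $[0,1]$ with distribution function $\Phi(y)=y+p'y(1-y)$, and put $Q(y)=\sum_vq_v\mathbf 1\{\tau_v\le y\}$. Then*
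$$\mathbb P(G\text{ is acyclic})=\mathbb P\big(Q(y)\le y\text{ for all }y\in[0,1]\big).$$

*Proof.* Give each arrow an independent uniform point of $[0,1]$. Let $\tau_v$ be the least point of an arrow out of $v$, so that $\tau_v$ has distribution function $\Phi$.

Cover $[0,1]$ from right to left with intervals, one of length $q_i$ for each vertex $i$, beginning with the vertices of $R$. An unplaced vertex is *eligible* once all its points are covered. Always place next the eligible vertex with the largest $\tau_v$. If none is eligible, declare the procedure stuck and place the remaining vertices in a fixed order. Direct each arrow to the vertex whose interval contains its point.

Each vertex is chosen without looking at the uncovered points, which remain independent and uniform on the uncovered part. So each remaining arrow goes to the next vertex independently, with probability equal to that vertex's share of the unplaced weight. This is exactly how independent $q$-samples behave when revealed vertex by vertex. The resulting graph therefore has the law of $G$.

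If the procedure is never stuck, every arrow leads to a vertex placed earlier, and the graph is acyclic. If it is stuck, every unplaced vertex has an arrow to an unplaced vertex, and there is a cycle. It is never stuck exactly when $\tau_v\ge Q(\tau_v)$ for all $v$. ∎

We use the cycle lemma of Takács [Ta] in the following form. Place finitely many masses, of total $b$, on a circle of length $a$. Call a point $\gamma$ *good* if, for every $y\le a$, the arc $(\gamma,\gamma+y]$ carries mass at most $y$. Then the good points have measure $(a-b)_+$. In particular, if the positions are independent and uniform, $0$ is good with probability $(1-b/a)_+$. This is the ballot theorem.

*Proof of Theorem 3.1, unbalanced case.* The points $\Phi(\tau_v)$ are uniform. Let $\widetilde Q(u)$ be the mass they place on $[0,u]$. The event in Lemma 3.4 is that $\widetilde Q\le\Phi^{-1}$ on $[0,1]$.

Since $\Phi^{-1}(u)\ge u/(1+p')$, the ballot theorem gives
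$$\mathbb P(G\text{ is acyclic})\ge1-(1+p')(1-\theta)\ge\theta-p'.$$

For the upper bound, fix $\varepsilon\in(0,1)$ and put $\lambda=1+(1-\varepsilon)p'$. Then $\Phi^{-1}(u)\le u/\lambda$ for $u\le\varepsilon$. Condition on which points lie in $[0,\varepsilon]$ and apply the ballot theorem there. As $\widetilde Q(\varepsilon)$ has mean $\varepsilon(1-\theta)$ and variance at most $\varepsilon\sigma^2$,
$$\mathbb P(G\text{ is acyclic})\le\mathbb E\big(1-\lambda\widetilde Q(\varepsilon)/\varepsilon\big)_+\le|1-\lambda(1-\theta)|+2\sigma/\sqrt\varepsilon.$$

Divide by $\theta$, use $p'\sim c\theta$ and $\sigma=o(\theta)$, and let $\varepsilon\to0$. By (3.2) and Lemma 3.3, the limit is $1-c$. ∎

*Proof of Theorem 3.1, nearly balanced case.* Put the masses $q_v$, $v\in V$, at independent uniform points $U_v$ of the circle $[0,1)$. The good points have measure $\theta$. Choose $\gamma$ uniformly among them and set $U_v^*=U_v-\gamma\bmod1$.

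By rotation invariance, $(U_v^*)$ has the law of $(U_v)$ conditioned on $0$ being good. The density of $\tau_v$ is $1+p'(1-2y)$. So Lemma 3.4 and (3.2) give the exact formula
$$\mathbb P(H^*\text{ is acyclic})=\mathbb E\prod_{v\in V}\big(1+p'(1-2U_v^*)\big).\tag{3.3}$$

Define
$$A_n(y)=\frac1\sigma\sum_{v\in V}q_v\big(y-\mathbf 1\{U_v\le y\}\big),\qquad B_n(y)=\frac1{\sqrt n}\sum_{v\in V}\big(y-\mathbf 1\{U_v\le y\}\big).$$
We have $\max q_v=o(\sigma)$, $\sum_{v\in V}q_v^2\sim\sigma^2$ and $|V|\sim n$. By the functional central limit theorem for weighted empirical processes [SW, Chapter 3], $(A_n,B_n)$ converges to a jointly Gaussian pair $(A,B)$ of standard Brownian bridges with correlation
$$\lim\frac{1-\theta}{\sigma\sqrt n}=\frac1{\sqrt2}.$$
Thus $B=(A+A')/\sqrt2$ for a bridge $A'$ independent of $A$.

Because $\gamma$ is good, $A_n(\gamma)\le\inf A_n+\theta/\sigma$. Since $\theta/\sigma\to0$, the point $\gamma$ converges, jointly with the processes, to the almost surely unique minimizer $\gamma_0$ of $A$.

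By Vervaat's theorem [Ve], a bridge rotated to start at its minimum is an excursion, so $\int A-A(\gamma_0)$ has the law of $\mathcal A$. A bridge rotated by a fixed amount is again a bridge. So $\mathcal N=\int A'-A'(\gamma_0)$ is independent of $A$ and normal with mean $0$ and variance $1/12$. Consequently
$$\frac1{\sqrt n}\sum_v(1-2U_v^*)=-2\left(\int_0^1B_n-B_n(\gamma)\right)\ \Rightarrow\ -\sqrt2\,(\mathcal A+\mathcal N).$$

By the Glivenko–Cantelli theorem, $n^{-1}\sum_v(1-2U_v^*)^2\to1/3$, uniformly over rotations. Expanding the logarithm, the product in (3.3) converges in law to
$$\exp\big(-\sqrt2c(\mathcal A+\mathcal N)-c^2/6\big).$$
The product is at most $\exp(4c\sup|B_n|)$. This is uniformly integrable by the Dvoretzky–Kiefer–Wolfowitz inequality, so the expectations converge. Since $\mathbb Ee^{-\sqrt2c\mathcal N}=e^{c^2/12}$, Lemma 3.3 completes the proof. ∎

## 4. Conclusion

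In a uniformly random problem with as many students as schools, the coalitions displayed in [A+] are typical: whp the last proposer can improve on SOSM by herself. She is one of roughly $\sqrt n$ students who can, and the only unenvied one. A district that knows all the lists can find each of them from the first two names on each waiting list. A district that relies on random volunteers needs of order $\sqrt n$ of them.

A surplus or shortage of $d\ll\sqrt n/\log n$ seats changes neither limit law. For $\sqrt n/\log n\ll d\le n^{1-\delta}$, lone accomplices are scarcer and more volunteers are needed.

We have not treated the crossover $d\asymp\sqrt n/\log n$, schools with several seats, or correlated preferences. Nor have we determined the largest cabal that a given set of volunteers can serve.

## Appendix A. Proof of Proposition 2.3

### A.1. Regular stable matchings

Following [Kn, P1, P3], generate the problem from independent uniform variables $\xi_{is},\zeta_{is}\in[0,1]$. Student $i$ prefers schools with smaller $\xi_{is}$, and school $s$ gives priority to students with smaller $\zeta_{is}$.

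Every stable matching $\mu$ has $n$ pairs. Put $x_i=\xi_{i,\mu[i]}$, with $x_i=1$ if $i$ is unassigned, and define
$$X=\sum_{i\in I}x_i,\qquad q_i=x_i/X.$$
Call a quantity *negligible* if it is $O(n^{-K})$ for every $K$. Call $x$, and with it $\mu$, **regular** if the following hold, where the relations $\sim$ are required at a fixed rate supplied by the proof below.

- (R1) $\max q_i\le\log^2n/n$ and $\sum q_i^2\sim2/n$.
- (R2) If $|S|\ge|I|$, then $|(n+d)e^{-X}-d|\le\sqrt d\log n+\log^2n$.
- (R3) If $|I|>|S|$, then $X\ge n/\log^2n$. If also $d\ge n^{1/4}$, then $X\sim n/\log(n/d)$.

Regularity implies $X\ge(\delta/2)\log n$ for large $n$.

**Lemma A.1.** *Whp every stable matching is regular. The expected number of regular stable matchings is $O(n^3)$.*

*Proof.* The sum $\sum_i\min_s\xi_{is}$ tends to 1 in probability, so we need only consider $1/2\le X\le2n$. Let $d'$ be the number of empty schools and $d''$ the number of unassigned students. Put $g(t)=(1-e^{-t})/t$. Given $x$, the matching $\mu$ is stable with probability
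$$\prod_{i\text{ assigned}}\int_0^1\prod_{j\ne i}(1-x_jz)\,dz\ \cdot\ \prod_j(1-x_j)^{d'}\ \le\ e^{-d'X}\prod_{i\text{ assigned}}g(X-x_i).$$
If $q_i\le1/2$, then $g(X-x_i)\le g(X)/(1-q_i)\le e^{2q_i}g(X)$. For the at most one other student, $g(X-x_i)\le1\le(1+X)g(X)$. So the probability is $O(n)\,g(X)^ne^{-d'X}$.

Cover the range of $X$ by $O(\sqrt n\log n)$ intervals $[X_0,(1+n^{-1/2})X_0]$. On one of them put $\rho=n/X_0$, so that
$$X^{-n}\le e^{1/2}X_0^{-n}e^{n-\rho X}.$$
Let $f_\rho$ be the joint density of $n$ independent exponentials of rate $\rho$, each conditioned to be at most 1. There are $n!\binom{n+d}d$ matchings. By Stirling's formula, the expected number of stable matchings has, on this interval, density in $x$ at most
$$O(n^{3/2})\binom{n+d}d\,(1-e^{-X})^ne^{-d'X}\,(1-e^{-\rho})^ne^{-d''\rho}\,f_\rho(x).\tag{A.1}$$

Write $\varphi(t)=\mathbb P(\operatorname{Bin}(n+d,e^{-t})=d)$. The factor between $O(n^{3/2})$ and $f_\rho$ equals $\varphi(X)(1-e^{-\rho})^n$ if $|S|\ge|I|$, and is at most $\varphi(\rho)$ otherwise. It is at most 1, which gives the bound $O(n^3)$.

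By Chernoff's bound, $\varphi(t)$ is negligible unless $|(n+d)e^{-t}-d|\le\sqrt d\log n+\log^2n$. For $d\ge1$ we also have $\varphi(t)\le2ne^{-t}$. So, at negligible cost, we may assume that (R2) and (R3) hold, that $\rho\ge(\delta/2)\log n$, and that $\rho\le\log^2n$ if $|I|>|S|$.

Under $f_\rho$, the variables $\rho x_i$ of the assigned students are independent standard exponentials conditioned to be at most $\rho$. Except with negligible probability they are all at most $\log^2n$ and, by Hoeffding's inequality, their squares sum to $(2+o(1))n$. Now $q_i\le\rho x_i/n$ and $q_i\sim\rho x_i/n$. Unassigned students contribute at most $d\log^4n/n^2=o(1/n)$ to $\sum q_i^2$. This gives (R1). ∎

### A.2. The law of a waiting list

Fix $\mu$ and a regular $x$, and condition on $x$. Stability is an intersection of one event for each school, and these events depend on disjoint sets of variables. So the waiting lists remain independent when we also condition on stability. Put $\epsilon_n=\log^4n/n$, and let $Z$ be Poisson with mean $X$.

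Let $i$ hold $s$, and let $j_1,\dots,j_r$ be distinct students other than $i$, with $0\le r\le m$. The probability that $s$ is in no blocking pair and that its waiting list begins with $j_1,\dots,j_r$ is
$$x_{j_1}\cdots x_{j_r}\int_0^1\frac{z^r}{r!}\prod_{j\notin\{i,j_1,\dots,j_r\}}(1-x_jz)\,dz.$$
Here $z$ is $\zeta_{j_rs}$, or $\zeta_{is}$ when $r=0$.

By (R1), the product equals $(1+O(\epsilon_n))e^{-Xz}$ when $Xz\le\log^2n$, and it is always at most $e^{-Xz/2}$. So the integral is $(1+O(\epsilon_n))X^{-r-1}\mathbb P(Z>r)$. Dividing by the case $r=0$, we find that, given stability,
$$\mathbb P(\text{the list begins with }j_1,\dots,j_r)=(1+O(\epsilon_n))\,q_{j_1}\cdots q_{j_r}\,\mathbb P(Z>r\mid Z>0).\tag{A.2}$$

Likewise the list is empty with probability $(1+o(1))X\prod_{j\ne i}(1-x_j)$. This is $(1+o(1))Xe^{-X}$ if $X\le\log^2n$, and is negligible otherwise.

### A.3. Completion of the proof

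Take $q$ from the matching $M$. Let the ideal lengths have the law of $Z-1$ given $Z\ge2$. Part (a) follows from Lemma A.1, since $X\to\infty$.

For (b), by Lemma A.1 it suffices to show that (b) fails with negligible probability given a regular $x$ and stability.

If $|I|>|S|$, every waiting list contains the unassigned students. Then $R$ is the set of these students and $\theta=d/X$, so (R3) applies.

If $|S|\ge|I|$, then $|R|$ and $n\theta$ are sums of independent terms, each at most $\log^2n$. By (R2) and §A.2, their means are $O((d+\log^2n)\log n)$, and are asymptotic to $d\log(n/d)$ when $d\ge n^{1/4}$. Chernoff's bound gives (b).

We also record that $\theta\ge n^{-5}$ whp. Indeed $R$ is nonempty, $X\le2n$, and whp every $\xi_{is}$ exceeds $n^{-3}$.

For (c), condition on $M=\mu$, on $x$ and on $R$. By Proposition 2.2, the event $M=\mu$ says that $\mu$ is stable and that the heads of the waiting lists form a forest. By (A.2), this forest has density proportional to $e^\Lambda$ with respect to the $q$-forest, where
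$$\Lambda=\sum_{v\in V}\lambda_v(\pi(v))$$
for deterministic functions $\lambda_v$ that are uniformly $O(\epsilon_n)$.

For independent $q$-samples $\pi(v)$, Hoeffding's inequality shows that $\Lambda$ is within $n^{-1/4}$ of its mean except with probability $\exp(-\Omega(\sqrt n/\log^8n))$. Conditioning on the absence of cycles multiplies this probability by at most $1/\theta\le n^5$. Moreover $|\Lambda|=O(\log^4n)$ always. Hence the normalized density tends to 1 in $L^1$, and the two forests can be coupled to agree with probability $1-o(1)$.

Given the forest, the continuations of the waiting lists are independent. Ideal prefixes that repeat a student or contain the holder have total probability $O(\max q_i)$. So by (A.2), for each $r\le m$, the real and ideal probabilities of prefixes of length $r$ differ by $O(\epsilon_n)$ in total. The probability that a list stops at a given prefix is the probability of that prefix minus the probabilities of its extensions by one student. The two lists, cut after $m$ entries, are therefore within total variation distance $O(\epsilon_n)$. Coupling them separately for each $v$ proves (c). ∎
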